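\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Mirror Descent Is Exactly Minimax: Sharp Constants for\\ Stochastic Convex Optimization under Infinite Noise Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
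\maketitle

\begin{abstract}
Vural, Yu, Balasubramanian, Volgushev and Erdogdu proved that stochastic mirror descent has the optimal order of convergence on the cube when the stochastic gradients have only a bounded $(1+\kappa)$-th moment, $\kappa\in(0,1]$. We determine the minimax error itself, up to a factor $1+o(1)$ as the dimension and the number of queries grow. We do so for the cube and a range of $\ell_s$-balls with gradients measured in $\ell_{1+\kappa}$, for Cartesian powers of any convex body with any norm on the blocks, and for the simplex with gradients measured in $\ell_\infty$. In each case mirror descent with an extremal mirror map attains the exact constant, and no randomized method does better. The constant is given by a martingale extremal problem, which we solve explicitly for the simplex and for the $\ell_{1+1/\kappa}$-ball. The same argument gives the exact asymptotic constant of noiseless large-scale Lipschitz convex optimization in $\ell_s$ for every $1<s<\infty$.
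\end{abstract}

\section{Introduction}

Let $\cS\subset\R^d$ be compact and convex, and let $f$ be convex. We study the problem
\begin{equation}\label{eq:problem}
\underset{x\in\cS}{\text{minimize}}\ f(x)
\end{equation}
for methods that see $f$ through $T$ unbiased stochastic gradients, which may have infinite variance. Suppose that $\E\|g\|_q^{1+\kappa}\le\sigma^{1+\kappa}$ for each such gradient $g$. The main theorem of Vural et al.~\cite{VYB22} bounds the expected error of stochastic mirror descent (SMD) by
\begin{equation}\label{eq:old}
R_0\,\sigma\,T^{-\kappa/(1+\kappa)},
\end{equation}
where $R_0$ measures the range of a uniformly convex potential on $\cS$. On the cube $[-R,R]^d$ with $q\le 1+\kappa$, they bound the minimax error above and below by multiples of $R\sigma(d/T)^{\kappa/(1+\kappa)}$. Their upper bound is stated with the constant $10$, and their proof of the lower bound gives $1/1536$ for $T\ge d\ge9$.

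Constants matter more under heavy tails than under finite variance. A factor $C$ in the error is a factor $C^{1+1/\kappa}$ in the number of queries. Bounds that match in order therefore leave a gap in the oracle complexity that is exponential in $1/\kappa$. Two questions remain.
\begin{itemize}[leftmargin=0.4in]
\item[] \emph{The algorithmic question.} How small can $R_0$ be made by the choice of mirror map?
\item[] \emph{The information-theoretic question.} Once that choice is made, can another method improve on \eqref{eq:old} by any constant factor?
\end{itemize}
We answer both for a large family of high-dimensional domains. Throughout, we write
\[
p=1+\kappa,\qquad r=\frac{1+\kappa}{\kappa},\qquad\text{so that}\qquad \frac1p+\frac1r=1 .
\]
Our contributions are as follows.
\begin{itemize}
\item We prove that \eqref{eq:old}, with the best potential, equals the minimax error up to a factor $1+o(1)$ on domains defined by a separable convex constraint (Theorems~\ref{thm:upper} and~\ref{thm:lower}). These include the Cartesian powers of an arbitrary convex body. The dimension and $T$ may tend to infinity at any relative speed.
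\item On the cube with $q=1+\kappa$, the minimax error is $(c_{r,\infty}+o(1))R\sigma(d/T)^{1/r}$. The constant is the value of a one-dimensional extremal problem, and $2(\frac{\kappa}{1+\kappa})^\kappa\le c_{r,\infty}<2$. For $\kappa=1/2$ it lies between $1.154$ and $1.158$, and the power potential of \cite{VYB22} is not extremal.
\item We obtain explicit exact constants on the $\ell_r$-ball and on the simplex for every $\kappa$. In particular, exponentiated gradient descent, without clipping, is asymptotically exactly minimax under infinite variance.
\item We determine the asymptotic constant in the classical noiseless $\ell_s$ problem of \cite{NY83} for all $s\in(1,\infty)$ (Corollary~\ref{cor:noiseless}).
\end{itemize}
The main new result is the lower bound. On the cube with $q\neq1+\kappa$ we improve the upper bounds of \cite{VYB22}, but we do not determine the exact constant.

\subsection{Related work}

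The exponent $\kappa/(1+\kappa)$ goes back to Nemirovski and Yudin~\cite{NY83}. The dependence on the dimension was studied in \cite{ABRW12} for $\kappa=1$ and in \cite{VYB22} for $\kappa<1$. Later work showed that the optimal order is also attained by SGD and by SMD with a strongly convex potential \cite{Liu25,FHL25,Liu26}. High-probability guarantees appear in \cite{LZ23,Liu26b,ZWZ26}, and continuous-time dynamics are studied in \cite{CM26}. Where these papers establish optimality, they do so up to constant factors. We know of no earlier determination of the asymptotic minimax expected error for $\kappa<1$.

Without noise, the exact minimax error on a high-dimensional Euclidean ball is known \cite{NY83,DT16}. For other $\ell_s$-balls, the bounds that we know of match up to constants \cite{NY83,BGP17}. Recent work settles mismatched domains and norms up to logarithms \cite{BGMM26}. In online learning, exponential weights has the optimal asymptotic constant for bounded losses \cite{CFH97,FS99}. An online lower bound does not directly apply to \eqref{eq:problem}, where all the answers must come from one convex function.

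The construction of uniformly convex functions from martingales is due to Pisier~\cite{Pis75}. Srebro, Sridharan and Tewari~\cite{SST11} used it to show that mirror descent is nearly optimal for online learning. Proposition~\ref{prop:dual} is that construction with the constants retained. Our lower bound uses two established devices. One is a maximum of random functions with decreasing offsets \cite{NY83,Nem94,DG20}. The other is an oracle that erases most of its answers \cite{NY83,VYB22}, which was combined with chain-like functions in \cite{ACD23}. What we add is a way of turning an arbitrary martingale into such a chain with asymptotically no loss.

\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} introduces the oracle and the potentials. Section~\ref{sec:upper} gives the upper bounds and evaluates their constants. Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

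\section{Stochastic Mirror Descent: Preliminaries}\label{sec:prelim}

Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$, and a compact convex set $\cS$ with more than one point. The objective $f:\R^d\to\R$ is convex. A method, possibly randomized, queries points $x_0,\dots,x_{T-1}\in\cS$ adapted to a filtration $(\cF_t)$. We use the oracle of \cite{VYB22}, with a general norm in place of $\|\cdot\|_q$.

\begin{assumption}[Stochastic first-order oracle]\label{as:sfo}
The answer at $x_t$ is an $\cF_{t+1}$-measurable pair $(f_{t+1},g_{t+1})$ with
\[
\E[f_{t+1}\mid\cF_t]=f(x_t),\qquad \E[g_{t+1}\mid\cF_t]\in\partial f(x_t),\qquad \E[\|g_{t+1}\|_*^{p}\mid\cF_t]\le\sigma^{p}.
\]
\end{assumption}

To obtain the best constant, we require uniform convexity only on $\cS$, and we do not require differentiability.

\begin{definition}[Potential]
A bounded lower semicontinuous function $\Psi:\cS\to\R$ is a \emph{potential} if, for all $x,y\in\cS$ and $t\in[0,1]$,
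\begin{equation}\label{eq:uc}
\Psi((1-t)x+ty)\le(1-t)\Psi(x)+t\Psi(y)-\tfrac1r\,t(1-t)^r\|y-x\|^r .
\end{equation}
Its \emph{radius} $R_\Psi$ is defined by $R_\Psi^r=r(\sup_\cS\Psi-\min_\cS\Psi)$.
\end{definition}

If $\Psi$ is differentiable, a sufficient condition for \eqref{eq:uc} is
\begin{equation}\label{eq:breg}
\Psi(y)-\Psi(z)-\ip{\nabla\Psi(z)}{y-z}\ge\tfrac1r\|y-z\|^r\qquad(y,z\in\cS).
\end{equation}
To see this, apply \eqref{eq:breg} at $z=(1-t)x+ty$ to both endpoints and average. So every function allowed in \cite[Theorem 1]{VYB22} restricts to a potential, and the quantity $R_0$ in \eqref{eq:old} is its radius.

We use SMD in its lazy, or dual averaging, form \cite{NY83,Nes09}:
\begin{equation}\tag{SMD}\label{eq:smd}
x_t=\argmin_{x\in\cS}\Big\{\Psi(x)+\eta\sum_{k=1}^t\ip{g_k}{x}\Big\},\qquad \bar x_T=\frac1T\sum_{t=0}^{T-1}x_t .
\end{equation}

The smallest possible radius has a probabilistic description. We call a martingale \emph{finite} if it has finitely many steps and is defined on a finite probability space. Its initial value may be random.

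\begin{definition}[Variation]
The \emph{variation} of a finite martingale $(X_j)_{j=0}^K$ is $\sum_{j=1}^K\E\|X_j-X_{j-1}\|^r$. We write $V(\cS)$ for the supremum of the variation over all finite martingales with values in $\cS$.
\end{definition}

\begin{proposition}\label{prop:dual}
$V(\cS)$ is finite, and $V(\cS)=\min_\Psi R_\Psi^r$, where the minimum is over all potentials on $\cS$.
\end{proposition}

We call a minimizer an \emph{extremal potential}. To describe some explicit potentials, define
\begin{equation}\label{eq:constants}
\gamma_r=\inf_{\tau\ge0}\frac{\tau^r+r\tau+r-1}{(1+\tau)^r},\qquad
\lambda_r=\sup_{0<b<a<1}\frac{(2(a-b))^r}{\kl(a,b)},
\end{equation}
where $\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Elementary calculus gives $\gamma_2=1$, $\gamma_3=2-\sqrt2$ and $\gamma_4=1/3$. In general $2^{1-r}\le\gamma_r\le1$, because $\tau^r+1\ge2^{1-r}(1+\tau)^r$ and the ratio tends to $1$ as $\tau\to\infty$. Pinsker's inequality and its sharpness give $\lambda_r\le2^{r-1}$ and $\lambda_2=2$.

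\begin{proposition}\label{prop:explicit}
The following functions are potentials.
\begin{enumerate}
\item $\|x\|_r^r/(r\gamma_r)$, for the norm $\|\cdot\|_r$ and any $\cS$.
\item $(\lambda_r/r)\sum_i x_i\log x_i$, for the norm $\|\cdot\|_1$ and the probability simplex $\Delta_d\subset\R^d$.
\item $\|x\|_s^2/(2(s-1))$, for $\kappa=1$, the norm $\|\cdot\|_s$ with $s\in(1,2]$, and any $\cS$.
\end{enumerate}
\end{proposition}

The inequalities behind this proposition are known. The first appears in \cite{FS08}, and a dual form underlies the sharp von Bahr--Esseen inequality of \cite{Pin15}. The second is the usual two-point reduction for Pinsker-type inequalities. The third is from \cite{BCL94}.

\section{Convergence of SMD with an Extremal Potential}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:sfo} hold and let $\Psi$ be a potential. With the step size $\eta=R_\Psi^{r-1}/(\sigma T^{1/p})$, the method \eqref{eq:smd} satisfies $\E f(\bar x_T)-\min_\cS f\le R_\Psi\,\sigma\,T^{-1/r}$. In particular, an extremal potential gives
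\begin{equation}\label{eq:main}
\E f(\bar x_T)-\min_\cS f\le\sigma\Big(\frac{V(\cS)}{T}\Big)^{\kappa/(1+\kappa)} .
\end{equation}
\end{theorem}

The first inequality is that of \cite[Theorem 1]{VYB22} for a larger class of potentials, and its proof is essentially the same. By Proposition~\ref{prop:dual}, \eqref{eq:main} is at least as strong as every instance of \eqref{eq:old}.

We now describe the domains on which \eqref{eq:main} will turn out to be exact. Let $(\cX,|\cdot|)$ be a finite-dimensional normed space. Let $\omega:\cX\to[0,\infty]$ be convex and lower semicontinuous, with $\omega(0)=0$, and finite at some other point. We call $\omega$ \emph{$s$-coercive} if $|x|^s\le C(1+\omega(x))$ for some $C$ and all $x$. Define
\begin{align*}
\cS_n(\omega)&=\Big\{x\in\cX^n:\ \sum_{i=1}^n\omega(x_i)\le n\Big\},\\
v(\omega)&=\sup\Big\{\sum_{j=1}^K\E|X_j-X_{j-1}|^r:\ (X_j)_{j=0}^K\text{ a finite martingale in }\cX,\ \E\,\omega(X_K)\le1\Big\}.
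\end{align*}
There are two main examples.
\begin{itemize}
\item \emph{Cartesian powers.} If $\omega$ is $0$ on a convex body $\mathcal K\ni0$ and $\infty$ outside it, then $\cS_n(\omega)=\mathcal K^n$ and $v(\omega)=V(\mathcal K)$.
\item \emph{Balls.} If $\cX=\R$ and $\omega(x)=|x|^s$, then $\cS_n(\omega)$ is the $\ell_s$-ball of radius $n^{1/s}$. For $s\in[r,\infty)$ we put $c_{r,s}=v(|\cdot|^s)^{1/r}$, and we put $c_{r,\infty}=V([-1,1])^{1/r}$.
\end{itemize}
We write $\B_s(R)$ for the $\ell_s$-ball of radius $R$ in $\R^d$.

\begin{corollary}\label{cor:upper}
Under Assumption~\ref{as:sfo}, a suitable instance of \eqref{eq:smd} satisfies
\[
\E f(\bar x_T)-\min_\cS f\le\rho\,\sigma\,T^{-1/r}
\]
for every $T\ge1$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\cS=\cS_n(\omega)$ with $\omega$ $r$-coercive, $\|g\|_*^p=\sum_i|g_i|_*^p$, and $\rho=(n\,v(\omega))^{1/r}<\infty$.
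\item $\cS=\B_s(R)$ with $s\in[r,\infty]$, $\|\cdot\|_*=\|\cdot\|_q$ with $q\in[1,\infty]$, and $\rho=c_{r,s}\,R\,d^{\max\{1/r,\,1-1/q\}-1/s}$.
\item $\cS=\Delta_d$, $\|\cdot\|_*=\|\cdot\|_\infty$, and $\rho=(\lambda_r\log d)^{1/r}$.
\item $\kappa=1$, $\cS=\B_s(R)$ with $s\in(1,2]$, $\|\cdot\|=\|\cdot\|_s$, and $\rho=R/\sqrt{s-1}$.
\end{enumerate}
\end{corollary}

\begin{proposition}\label{prop:values}
For every $\kappa\in(0,1]$ and $s\in[r,\infty]$,
\[
2\Big(\frac{\kappa}{1+\kappa}\Big)^{\kappa}\le c_{r,\infty}\le c_{r,s}\le c_{r,r}=\gamma_r^{-1/r}<2 .
\]
\end{proposition}

\begin{remark}
For $s=\infty$, case (ii) replaces the factors $10$, $10\max\{1,\sqrt{q-1}\}$ and $10\sqrt{\log d}$ in \cite[Corollary~1]{VYB22} by the single number $c_{r,\infty}<2$. Removing the growth in $q$ and $d$ needs only a comparison of norms. Theorem~\ref{thm:lower} shows that no smaller number works for all $q$, $d$ and $T$, whatever the method. Case (iv) is classical, and is listed because we also prove that it is exact.
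\end{remark}

\subsection{An explicit potential on the cube}

Take $\kappa=1/2$, so that $r=3$, and take $q=3/2$. The potential of \cite{VYB22} is then a multiple of $\|x\|_3^3$. The best multiple gives the constant $\gamma_3^{-1/3}=1.195\ldots$, which is extremal on the $\ell_3$-ball in the limit of large dimension.

On the cube one can do better. A step that starts at $x\in[-1,1]$ has length at most $1+|x|$, so less curvature is needed near the endpoints than the power function supplies. Put
\[
P_0(x)=\frac{3x^2}{2-\sqrt2},\qquad P_1(x)=\frac{3(1+x)^2-4}{2},
\]
and let $t_0=0.2311\ldots$ be the smaller root of $P_0=P_1$. Let $\psi$ be the even function on $[-1,1]$ with $\psi(0)=0$, $\psi'=P_0$ on $[0,t_0]$, and $\psi'=P_1$ on $[t_0,1]$.

\begin{proposition}\label{prop:cube}
For $\kappa=1/2$, the function $\frac13\sum_i\psi(x_i)$ is a potential on $[-1,1]^d$ for the norm $\|\cdot\|_3$. Moreover,
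\[
1.154<2/\sqrt3\le c_{3,\infty}\le\psi(1)^{1/3}<1.158 .
\]
\end{proposition}

\section{Information-theoretic Lower Bounds}\label{sec:lower}

Let $\mathcal M_T$ be the class of randomized methods that make $T$ queries in $\cS$ and return a point $\hat x\in\cS$. The minimax error is
\[
\epsilon_T^*=\inf_{M\in\mathcal M_T}\ \sup_{(f,\phi)}\ \E\big[f(\hat x)-\min_\cS f\big],
\]
where the supremum is over convex functions $f$ and oracles $\phi$ that satisfy Assumption~\ref{as:sfo}.

\begin{theorem}\label{thm:lower}
Fix $\kappa\in(0,1]$, and fix $\cX$, $\omega$ or $s$ where they occur.
\begin{enumerate}
\item In case (i) of Corollary~\ref{cor:upper}, as $\min\{n,T\}\to\infty$,
\[
\epsilon_T^*=(1+o(1))\,\sigma\Big(\frac{n\,v(\omega)}{T}\Big)^{\kappa/(1+\kappa)}.
\]
\item In case (ii) with $q=1+\kappa$, as $\min\{d,T\}\to\infty$,
\[
\epsilon_T^*=(1+o(1))\,c_{r,s}\,R\,\sigma\,d^{-1/s}\Big(\frac dT\Big)^{\kappa/(1+\kappa)}.
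\]
\item In case (iii), as $\min\{d,\,T/\log d\}\to\infty$,
\[
\epsilon_T^*=(1+o(1))\,\sigma\Big(\frac{\lambda_r\log d}{T}\Big)^{\kappa/(1+\kappa)}.
\]
\item In case (iv), as $\min\{d,T\}\to\infty$,
\[
\epsilon_T^*=(1+o(1))\,\frac{R\,\sigma}{\sqrt{(s-1)T}}.
\]
\end{enumerate}
The lower bounds also hold in probability. In each case, every method has an instance on which its error is at least $(1-o(1))\rho\sigma T^{-1/r}$ with probability $1-o(1)$, where the $o(1)$ terms do not depend on the method.
\end{theorem}

\begin{remark}
The hard oracle is memoryless and does not depend on the method. The lower bounds therefore also hold for the formulation of \cite{VYB22}, in which the oracle is chosen first.
\end{remark}

\begin{remark}
On the $\ell_r$-ball, the classical hard function, a maximum of signed coordinates, gives the constant $1$. By Theorem~\ref{thm:lower} and Proposition~\ref{prop:values}, it underestimates the asymptotic number of queries by the factor $1/\gamma_r\ge 2^r/r^2$.
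\end{remark}

When the dimension is large enough in terms of $T$, the construction needs no noise. Let $e_T(s)$ be the supremum over $d$ of the minimax error on $\B_s(1)$ for convex functions that are $1$-Lipschitz in $\|\cdot\|_s$, when each of the $T$ queries returns the exact value and a subgradient.

\begin{corollary}\label{cor:noiseless}
For deterministic and for randomized methods,
\[
\lim_{T\to\infty}T^{1/\max\{2,s\}}\,e_T(s)=
\begin{cases}(s-1)^{-1/2},&1<s\le2,\\ \gamma_s^{-1/s},&2\le s<\infty.\end{cases}
\]
\end{corollary}

The proof of Theorem~\ref{thm:lower} does not pass through Fano's inequality. In part 1, each block of a hidden feasible point is the endpoint of an independent copy of a nearly extremal martingale. The objective is a maximum of linear functions that disclose the increments of these martingales in order. Each answer that is not erased discloses at most one new function, and the error stays at its initial level until the last one is disclosed.

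The difficulty is to lose no constant. The linear functions must be conditionally centered, or the method could anticipate them. They must also nearly attain equality in H\"older's inequality against the increments. For $r>2$ the martingales of interest have skewed increments, and these two requirements conflict. We resolve the conflict by letting each block take its step at a hidden random time. The centering term is then spread over many more blocks than the step itself, and since $p>1$ its share of the $\ell_p$-norm vanishes. Appendix~\ref{app:lower} contains the details.

\section{Discussion}\label{sec:disc}

On the domains considered here, the guarantee of mirror descent with an extremal potential is the minimax error to first order, under both finite and infinite variance. Several questions remain open.
\begin{enumerate}
\item We do not know the exact constant on the cube for $q\ne1+\kappa$, or on the Euclidean ball with Euclidean noise for $\kappa<1$. Our proof splits the difficulty into many small stages, and in those settings this splitting loses a factor.
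\item We characterize $c_{r,\infty}$ by an extremal problem and bound it explicitly, but we have no closed form for it when $\kappa<1$.
\item The upper bounds hold for all $d$ and $T$, while the matching lower bounds are asymptotic. The size of the second-order term is not determined.
\item The step size depends on $\sigma$, $\kappa$ and $T$. It would be interesting to find the exact cost of not knowing them.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

We first record a consequence of \eqref{eq:uc}. Suppose that $w$ is a subgradient of a potential $\Psi$ at $x$, relative to $\cS$. Then the left side of \eqref{eq:uc} is at least $\Psi(x)+t\ip{w}{y-x}$. Dividing by $t$ and letting $t\downarrow0$ gives
\begin{equation}\label{eq:growth}
\Psi(y)\ge\Psi(x)+\ip{w}{y-x}+\tfrac1r\|y-x\|^r\qquad(y\in\cS).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:dual}}

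Let $\Psi$ be a potential and let $(X_j)$ be a finite martingale in $\cS$. Contract the martingale by a factor $t<1$ towards a point of the relative interior of $\cS$. The convex function $\Psi$ has a subgradient at every value of the contracted martingale. Apply \eqref{eq:growth} to consecutive values, take expectations and sum. The linear terms vanish, so $t^r$ times the variation of $(X_j)$ is at most $R_\Psi^r$. Letting $t\uparrow1$ gives $V(\cS)\le R_\Psi^r$.

Since $r\ge2$ and $\cS$ is bounded, a large multiple of $\|x\|_2^2$ satisfies \eqref{eq:breg}. Hence $V(\cS)<\infty$.

For the converse, let $W(x)\in[0,V(\cS)]$ be the supremum of the variation over finite martingales in $\cS$ that start at $x$. From $z=(1-t)x+ty$, a martingale can move to $x$ with probability $1-t$ and to $y$ with probability $t$, and then continue nearly optimally. Therefore
\[
W(z)\ge(1-t)W(x)+tW(y)+t(1-t)^r\|y-x\|^r ,
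\]
so $-W/r$ satisfies \eqref{eq:uc}. Let $\Psi$ be the lower semicontinuous hull of $-W/r$ on $\cS$. Choose sequences $x_k\to x$ and $y_k\to y$ in $\cS$ along which $-W/r$ tends to $\Psi(x)$ and $\Psi(y)$. Passing to the limit shows that $\Psi$ satisfies \eqref{eq:uc}. Its values lie in $[-V(\cS)/r,0]$, so $R_\Psi^r\le V(\cS)$. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}

\emph{Part 1.} By \eqref{eq:breg}, it suffices to show that for all real $x$ and $y$,
\begin{equation}\label{eq:scalar}
|y|^r-|x|^r-r|x|^{r-2}x\,(y-x)\ge\gamma_r|y-x|^r .
\end{equation}
For $x=0$ this follows from $\gamma_r\le1$. Otherwise, by homogeneity and symmetry, take $x=1$. For $y=-\tau\le0$, the left side is $\tau^r+r\tau+r-1$, and \eqref{eq:scalar} is the definition of $\gamma_r$. For $y\ge0$, the left side is the integral of $r(r-1)t^{r-2}|y-t|$ over the interval between $1$ and $y$. If $y\ge1$, the bound $t\ge t-1$ shows that this is at least $(y-1)^r$. If $y\le1$, the bound $t\ge t-y$ shows that it is at least $(r-1)(1-y)^r$. Both are at least $\gamma_r|y-1|^r$.

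\emph{Part 2.} Let $y\ne z$ be points of $\Delta_d$ with positive coordinates. Let $a$ and $b$ be the masses that $y$ and $z$ give to the set $\{i:y_i>z_i\}$. Then $0<b<a<1$ and $\|y-z\|_1=2(a-b)$. By the log-sum inequality,
\[
\sum_iy_i\log\frac{y_i}{z_i}\ge\kl(a,b)\ge\frac{\|y-z\|_1^r}{\lambda_r}.
\]
This is \eqref{eq:breg} on the relative interior of $\Delta_d$, and \eqref{eq:uc} extends to the boundary by continuity.

\emph{Part 3.} This is the known fact that $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$ for $s\in(1,2]$ \cite{BCL94}. \qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\theta_t=\eta\sum_{k\le t}g_k$ and $\Phi(\theta)=\min_{x\in\cS}\{\Psi(x)+\ip\theta x\}$. The minimum is attained because $\Psi$ is lower semicontinuous. At a minimizer, $-\theta$ is a subgradient of $\Psi$. By \eqref{eq:growth}, the minimizer is unique and depends continuously on $\theta$, so \eqref{eq:smd} is well defined. By \eqref{eq:growth} and Young's inequality,
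\begin{align*}
\Phi(\theta_{t+1})&\ge\Phi(\theta_t)+\tfrac1r\|x_{t+1}-x_t\|^r+\eta\ip{g_{t+1}}{x_{t+1}}\\
&\ge\Phi(\theta_t)+\eta\ip{g_{t+1}}{x_t}-\tfrac{\eta^p}{p}\|g_{t+1}\|_*^p .
\end{align*}
Let $x^\star$ minimize $f$ on $\cS$. Sum over $t$, and use $\Phi(0)=\min_\cS\Psi$ and $\Phi(\theta_T)\le\Psi(x^\star)+\ip{\theta_T}{x^\star}$. This gives
\[
\sum_{t=0}^{T-1}\ip{g_{t+1}}{x_t-x^\star}\le\frac{R_\Psi^r}{r\eta}+\frac{\eta^{p-1}}{p}\sum_{t=1}^T\|g_t\|_*^p .
\]
By Assumption~\ref{as:sfo} and convexity, the expectation of the left side is at least $T(\E f(\bar x_T)-f(x^\star))$. Since $(r-1)(p-1)=1$, the expectation of the right side is at most $(\frac1r+\frac1p)R_\Psi\sigma T^{1/p}$. Dividing by $T$ proves the first claim, and Proposition~\ref{prop:dual} gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}

(i) The primal norm is $\|x\|=(\sum_i|x_i|^r)^{1/r}$. Given a finite martingale in $\cS_n(\omega)$, choose one of its $n$ blocks uniformly and independently at time $0$. The chosen block is a finite martingale in $\cX$ with $\E\,\omega(X_K)\le1$, and its variation is $1/n$ times the original variation. Hence $V(\cS_n(\omega))\le n\,v(\omega)$, and \eqref{eq:main} applies.

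Summing \eqref{eq:scalar} along a real finite martingale gives
\begin{equation}\label{eq:cotype}
\gamma_r\sum_{j=1}^K\E|X_j-X_{j-1}|^r\le\E|X_K|^r .
\end{equation}
Apply this to each coordinate in a basis of $\cX$. Equivalence of norms and $r$-coercivity then give $v(\omega)<\infty$.

(ii) For $q=p$, apply (i) with $n=d$ and rescale the domain by $Rd^{-1/s}$. For other $q$, use $\|g\|_p\le d^{\max\{0,\,1/p-1/q\}}\|g\|_q$.

(iii) and (iv) The last two potentials of Proposition~\ref{prop:explicit} have radii $(\lambda_r\log d)^{1/r}$ and $R/\sqrt{s-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:values}}

The constraint that defines $c_{r,s}$ is $\|X_K\|_{L^s}\le1$, which becomes stronger as $s$ grows. So $c_{r,\infty}\le c_{r,s}\le c_{r,r}$. By \eqref{eq:cotype}, $c_{r,r}^r\le1/\gamma_r\le2^{r-1}$.

To bound $c_{r,r}$ from below, fix $\tau\ge0$ and a small $h>0$. Let $Z$ equal $-\tau$ with probability $h$, and $1+h(1+\tau)/(1-h)$ otherwise. Then $\E Z=1$, $\E|Z|^r>1$, and
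\[
\E|Z-1|^r\ge h(1+\tau)^r,\qquad \E|Z|^r-1=h(\tau^r+r\tau+r-1)+O(h^2).
\]
Let $X_j=X_0Z_1\cdots Z_j$, with independent copies $Z_j$ of $Z$ and $X_0=(\E|Z|^r)^{-K/r}$. Then $\E|X_K|^r=1$. Summing a geometric series shows that the variation is
\[
\frac{\E|Z-1|^r}{\E|Z|^r-1}\,(1-X_0^r).
\]
Let $K\to\infty$, then let $h\to0$, and then take the supremum over $\tau$. This gives $c_{r,r}^r\ge1/\gamma_r$.

To bound $c_{r,\infty}$ from below, we work in the translate $[0,2]$ and use the familiar extremal martingale for Doob's maximal inequality. Put $u=2r^{-1/(r-1)}=2(\frac\kappa{1+\kappa})^\kappa$ and $z_j=u+j(2-u)/K$. The martingale starts at $z_0$. From $z_{j-1}$ it moves to $z_j$ with probability $z_{j-1}/z_j$, and otherwise it is absorbed at $0$. Its variation is at least
\[
\sum_{j=1}^Kz_{j-1}^r\Big(\frac u{z_{j-1}}-\frac u{z_j}\Big)\ \xrightarrow[K\to\infty]{}\ u\int_u^2z^{r-2}\,dz=u\,\frac{2^{r-1}-u^{r-1}}{r-1}=u^r,
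\]
where the last step uses $2^{r-1}=ru^{r-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:cube}}

Write $\gamma=2-\sqrt2$ and $\tau=1+\sqrt2$. Then $2/\gamma=1+\tau$ and $\tau^2+1=2(1+\tau)$. The concave quadratic $P_1-P_0$ has roots $t_0=0.2311\ldots$ and $0.5972\ldots$, while $\tau t_0=0.5581\ldots$. Hence $P_1\ge P_0$ on $[t_0,\tau t_0]$, and so
\begin{equation}\label{eq:dom}
\psi(y)\ge|y|^3/\gamma\qquad\text{for }|y|\le\tau t_0 .
\end{equation}
By \eqref{eq:breg} and symmetry, it suffices to prove that
\[
G(x,y):=\psi(y)-\psi(x)+\psi'(x)(x-y)-(x-y)^3\ge0\qquad\text{for }-1\le y\le x\le1 .
\]
The function $G$ is continuous, $G(y,y)=0$, and for $x\neq\pm t_0$,
\[
\partial_xG=(x-y)\big(\psi''(x)-3(x-y)\big).
\]
For $|x|>t_0$ we have $\psi''(x)=3(1+|x|)\ge3(x-y)$, so $G$ is nondecreasing in $x$ there. This settles the cases $x\le-t_0$ and $y\ge t_0$. It also reduces the remaining cases with $x>t_0$ to $x=t_0$. We may therefore assume that $|x|\le t_0$.

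If $y\ge-\tau t_0$, then $G(x,y)\ge0$ by \eqref{eq:dom} and \eqref{eq:scalar}, because $\psi$ and $|\cdot|^3/\gamma$ have the same value and derivative at $x$.

Suppose that $y<-\tau t_0$. On $(-t_0,t_0)$, the derivative $\partial_xG$ has the sign of $(1+\tau)|x|-x+y$. This expression is decreasing on $[-t_0,0]$ and negative on $[0,t_0]$. So the minimum of $G(\cdot,y)$ on $[-t_0,t_0]$ is at an endpoint. The left endpoint has been treated. It remains to show that $H(w):=G(t_0,-w)\ge0$ for $w\in[\tau t_0,1]$.

We already know that $H(\tau t_0)\ge0$. The derivative $H'(w)=P_1(w)+P_0(t_0)-3(t_0+w)^2$ is concave, and
\[
H'(\tau t_0)\ge3t_0^2\big((\tau^2+1)/\gamma-(1+\tau)^2\big)=0 .
\]
Thus $H'$ can change sign only from positive to negative, and the minimum of $H$ is at an endpoint. With $z=1+t_0$,
\[
H(1)=\tfrac12(4z-z^3)+\tfrac12(3z^2-4)z-z^3=0 .
\]
This proves that $G\ge0$.

Finally, $\psi(1)=t_0^3/\gamma+\frac12(4z-z^3)=1.5503\ldots<1.158^3$. The bounds on $c_{3,\infty}$ now follow from Propositions~\ref{prop:dual} and~\ref{prop:values}. \qed

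\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Auxiliary lemmas}

\begin{definition}[Chain]
Let $m\ge1$, $A>0$ and $\zeta\in(0,1)$, and put $\delta=\zeta A/(2m)$. An \emph{$(m,A,\zeta)$-chain} on $\cS$ is a sequence of random convex functions $h_1,\dots,h_m:\R^d\to\R$, defined on a finite probability space, with the following two properties.
\begin{enumerate}[label=(C\arabic*)]
\item There is a nonrandom function $c:\cS\to[0,\infty)$ such that, for every $j$ and every $x\in\cS$,
\[
\Pp\big(|h_j(x)-c(x)|\ge\delta\ \big|\ h_1,\dots,h_{j-1}\big)\le\zeta/m^2 .
\]
\item With probability at least $1-\zeta$, all the $h_j$ are $1$-Lipschitz in $\|\cdot\|$ and $\min_{x\in\cS}\max_jh_j(x)\le-A$.
\end{enumerate}
\end{definition}

Replacing each $h_j$ by $t\,h_j(\cdot/t)$ turns an $(m,A,\zeta)$-chain on $\cS$ into an $(m,tA,\zeta)$-chain on $t\cS$.

\begin{lemma}[Chains are hard]\label{lem:chain}
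Suppose that $\cS$ carries an $(m,A,\zeta)$-chain, and let $M\in\mathcal M_T$.
\begin{enumerate}[label=(\alph*)]
\item If $T\ge m\ge\zeta^{-3}$, there is an instance satisfying Assumption~\ref{as:sfo} on which the error of $M$ is at least $(1-\zeta)^2\sigma A(m/T)^{1/r}$ with probability at least $1-3\zeta$.
\item If $T<m$, there is a $1$-Lipschitz convex function with an exact oracle on which the error of $M$ is at least $(1-\zeta)A$ with probability at least $1-2\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1. The functions and the oracle.} Fix $\beta\in(0,1]$ and define
\[
F_k=\max_{1\le j\le k}\{h_j-2(j-1)\delta\},\qquad f=\sigma\beta^{1/r}F_m .
\]
Let $f'(x)$ be the element of $\partial f(x)$ of least Euclidean norm. Let $B_1,\dots,B_T$ be independent Bernoulli variables with mean $\beta$, independent of the chain and of the method's random seed. At its $t$-th call, with query $x$, the oracle returns $(B_t/\beta)\,(f(x),f'(x))$.

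This answer is unbiased. For a realization of the chain in the event of (C2), the $p$-th moment of the returned gradient is at most $\beta(\sigma\beta^{1/r-1})^p=\sigma^p$. So Assumption~\ref{as:sfo} holds for each such realization.

\emph{2. Each successful call discloses at most one new function.} Condition on the seed and on $B_1,\dots,B_T$, and suppose that $N=\sum_tB_t\le m-1$. We say that call $t$ is successful if $B_t=1$. Consider an auxiliary run in which the $k$-th successful call is answered with $F_k$ in place of $F_m$. In that run, let $z_k$ be the point of the $k$-th successful call for $k\le N$, and let $z_{N+1}$ be the output.

The point $z_k$ is a function of $h_1,\dots,h_{k-1}$. So (C1) applies to $h_j(z_k)$ for every $j\ge k$. By a union bound, with probability at least $1-\zeta$,
\begin{equation}\label{eq:event}
|h_j(z_k)-c(z_k)|<\delta\qquad\text{for all }k\le N+1\text{ and }k\le j\le m .
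\end{equation}
On this event, for $j>k$,
\[
h_j(z_k)-2(j-1)\delta<c(z_k)-(2k-1)\delta<h_k(z_k)-2(k-1)\delta .
\]
Hence $F_m=F_k$ in a neighborhood of $z_k$, and the two functions give the same answer at $z_k$. By induction on $k$, the true run coincides with the auxiliary run.

\emph{3. The error.} On the event \eqref{eq:event}, the output $\hat x=z_{N+1}$ satisfies
\[
F_m(\hat x)\ge h_m(\hat x)-2(m-1)\delta>-2m\delta=-\zeta A,
\]
because $c\ge0$. On the event of (C2), $\min_\cS F_m\le-A$. Therefore, with probability at least $1-2\zeta-\Pp(N\ge m)$, the event of (C2) holds and the error is at least $(1-\zeta)\sigma\beta^{1/r}A$. By averaging, some fixed realization in the event of (C2) gives this error with at least the same probability.

For (a), take $\beta=(1-\zeta)m/T$. Chebyshev's inequality gives $\Pp(N\ge m)\le1/(\zeta^2m)\le\zeta$. For (b), take $\beta=\sigma=1$, so that $N=T<m$.
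\end{proof}

\begin{lemma}[Chains from independent blocks]\label{lem:blocks}
Let $q,q^\star\in(1,\infty)$ be conjugate exponents, and equip $\cX^n$ with the norm $(\sum_i|x_i|^{q^\star})^{1/q^\star}$. Let $\omega$ be $s$-coercive for some $s>1$. On a finite probability space, let $Y_1,\dots,Y_m$ be martingale differences in $\cX^*$ and let $X$ be a random element of $\cX$. Suppose that
\[
\E\,\omega(X)\le1,\qquad \E|Y_j|_*^q\le1,\qquad \E\ip{Y_j}{X}\ge\alpha>0\qquad(j=1,\dots,m).
\]
Then, for every $\zeta\in(0,1)$ and all large $n$, the set $\cS_n(\omega)$ carries an $(m,A,\zeta)$-chain with $A=(1-\zeta)^3\alpha\,n^{1/q^\star}$.
\end{lemma}

\begin{proof}
Take independent copies $(X^i,Y_1^i,\dots,Y_m^i)$ for $i=1,\dots,n$. Define
\[
h_j(x)=-(1-\zeta)\,n^{-1/q}\sum_{i=1}^n\ip{Y_j^i}{x_i},\qquad x^\circ=(1-\zeta)(X^1,\dots,X^n).
\]
The Lipschitz constant of $h_j$ is $(1-\zeta)(n^{-1}\sum_i|Y_j^i|_*^q)^{1/q}$. By convexity and $\omega(0)=0$, we have $\E\,\omega((1-\zeta)X)\le1-\zeta$. Also,
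\[
h_j(x^\circ)=-(1-\zeta)^2n^{1/q^\star}\cdot\frac1n\sum_i\ip{Y_j^i}{X^i}.
\]
Since $m$ is fixed, the law of large numbers shows that, with probability tending to one, every $h_j$ is $1$-Lipschitz, $x^\circ\in\cS_n(\omega)$, and $\max_jh_j(x^\circ)\le-A$. This proves (C2).

For (C1) we take $c=0$. Decreasing $s$ if necessary, assume that $s\le2$. For $x\in\cS_n(\omega)$, coercivity gives
\[
\sum_i|x_i|^2\le\Big(\sum_i|x_i|^s\Big)^{2/s}=O(n^{2/s}).
\]
Conditioning on $h_1,\dots,h_{j-1}$ is the same as conditioning on all $Y_l^i$ with $l<j$. Under this conditioning, $Y_j^1,\dots,Y_j^n$ are independent and centered, and they are bounded by a constant that does not depend on $n$. So $h_j(x)/n^{1/q^\star}$ has conditional mean zero and conditional variance $O(n^{2/s-2})=o(1)$, uniformly in $x$ and in the conditioning. Since $\delta/n^{1/q^\star}$ is a positive constant, Chebyshev's inequality proves (C1) for large $n$.
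\end{proof}

The next lemma is the step that preserves the constant.

\begin{lemma}[Random timing]\label{lem:timing}
Let $(X_j)_{j=0}^K$ be a finite martingale in $\cX$ with variation $v>0$, and let $\zeta\in(0,1)$. For every large $m$ there are martingale differences $Y_1,\dots,Y_m$ in $\cX^*$, on a finite extension of the probability space, such that for every $l$,
\[
\E|Y_l|_*^p\le1,\qquad \E\ip{Y_l}{X_K}\ge(1-\zeta)(v/m)^{1/r}.
\]
\end{lemma}

\begin{proof}
Let $(\mathcal A_j)$ be the filtration of the martingale. Put $D_j=X_j-X_{j-1}$ and $v_j=\E|D_j|^r$. We use only the indices $j$ with $v_j>0$. Choose $J_j\in\cX^*$, as a function of $D_j$, so that
\[
\ip{J_j}{D_j}=|D_j|^r=|J_j|_*^p ,
\]
and put $\mu_j=\E[J_j\mid\mathcal A_{j-1}]$. Jensen's inequality gives $\E|\mu_j|_*^p\le v_j$.

Let $L=\lceil\sqrt m\,\rceil$ and $M_j=\lceil mv_j/v\rceil+L$. Let the variables $U_j$ be uniform on $\{1,\dots,M_j\}$, independent of each other and of the original probability space. For $1\le l\le M_j-L$, define
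\[
Y_{j,l}=\one\{U_j=l\}\,J_j-\frac{\one\{U_j\ge l\}}{M_j-l+1}\,\mu_j .
\]
There are at least $m$ of these variables. Order them lexicographically.

\emph{Martingale property.} The predecessors of $Y_{j,l}$ are measurable with respect to the $\sigma$-field $\mathcal H$ generated by $\mathcal A_{j-1}$, $(U_i)_{i<j}$, $\min\{U_j,l\}$ and $\one\{U_j<l\}J_j$. The event $\{U_j<l\}$ belongs to $\mathcal H$, and $Y_{j,l}=0$ on it. On its complement, conditionally on $\mathcal H$, the variable $U_j$ is uniform on $\{l,\dots,M_j\}$ and independent of $J_j$, and $J_j$ has mean $\mu_j$. Hence $\E[Y_{j,l}\mid\mathcal H]=0$.

\emph{Norm.} Put $k=M_j-l+1\ge L$. By Minkowski's inequality,
\[
(\E|Y_{j,l}|_*^p)^{1/p}\le\Big(\frac{v_j}{M_j}\Big)^{1/p}+\frac1k\Big(\frac{k\,v_j}{M_j}\Big)^{1/p}\le(1+L^{-1/r})\Big(\frac{v_j}{M_j}\Big)^{1/p}.
\]

\emph{Correlation.} The martingale property of $(X_j)$ gives $\E\ip{J_j}{X_K}=\E\ip{J_j}{X_j}$ and $\E\ip{\mu_j}{X_K}=\E\ip{\mu_j}{X_{j-1}}=\E\ip{J_j}{X_{j-1}}$. By the independence of $U_j$,
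\[
\E\ip{Y_{j,l}}{X_K}=\frac{\E\ip{J_j-\mu_j}{X_K}}{M_j}=\frac{\E\ip{J_j}{D_j}}{M_j}=\frac{v_j}{M_j}.
\]

Divide each $Y_{j,l}$ by the upper bound on its norm, and keep the first $m$ variables. Their correlations with $X_K$ are $(v_j/M_j)^{1/r}/(1+L^{-1/r})$. As $m\to\infty$, we have $L\to\infty$ and $mv_j/M_j\to v$ for each of the finitely many $j$. This proves the lemma.
\end{proof}

\begin{lemma}[Differences for $s\le2$]\label{lem:small}
Let $s\in(1,2]$, $q=s/(s-1)$ and $\zeta\in(0,1)$. For every large $m$, the hypotheses of Lemma~\ref{lem:blocks} hold with $\cX=\R$, $\omega=|\cdot|^s$ and $\alpha=(1-\zeta)/\sqrt{(s-1)m}$.
\end{lemma}

\begin{proof}
Take $m$ so large that $\alpha\le\zeta/2$, and let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. Put $X_0=\zeta$, write $N_j=(\E|X_j|^s)^{1/s}$, and define
\[
X_j=X_{j-1}\Big(1+\frac{\alpha\,\varepsilon_j}{N_{j-1}}\Big),\qquad Y_j=\varepsilon_j\Big(\frac{X_{j-1}}{N_{j-1}}\Big)^{s-1}.
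\]
Then $(X_j)$ is a martingale, so $N_j\ge\zeta$, and hence $X_j>0$. The $Y_j$ are martingale differences. Since $(s-1)q=s$, we have $\E|Y_j|^q=1$. Moreover, $\E[Y_jX_m]=\E[Y_j(X_j-X_{j-1})]=\alpha$.

Taylor expansion gives $(\E|1+t\varepsilon_j|^s)^{2/s}=1+(s-1)t^2+O(t^4)$ for $|t|\le1/2$. Therefore $N_j^2\le N_{j-1}^2+(s-1)\alpha^2+O(\alpha^4/\zeta^2)$. Summing over $j$ gives
\[
N_m^2\le\zeta^2+(1-\zeta)^2+o(1)\le1
\]
for large $m$. Take $X=X_m$.
\end{proof}

On the simplex we use a Bernoulli matrix, as in the lower bounds of \cite{FS99,KY15}. Its rows, viewed as linear functions, do not concentrate at sparse query points. A convex truncation restores concentration without changing the Lipschitz constant.

\begin{lemma}[A chain on the simplex]\label{lem:simplex}
Fix $0<b<a<1$ and $\zeta\in(0,1)$. For all large $d$, the simplex $\Delta_d$ with the norm $\|\cdot\|_1$ carries an $(m,A,\zeta)$-chain with
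\[
m=\Big\lfloor\frac{(1-\zeta)\log d}{\kl(a,b)}\Big\rfloor,\qquad A=2(1-\zeta)(a-b).
\]
\end{lemma}

\begin{proof}
Let $\xi_{ji}$, for $j\le m$ and $i\le d$, be independent Bernoulli variables with mean $b$. Put $\theta=d^{-\zeta/2}$ and
\[
h_j(x)=2b-1+\sum_{i=1}^d\big(x_i-2\xi_{ji}\min\{x_i,\theta\}\big).
\]
Each summand is convex with slopes in $\{-1,1\}$. So $h_j$ is convex and $1$-Lipschitz in $\|\cdot\|_1$.

The functions $h_j$ are independent. For $x\in\Delta_d$, the mean of $h_j(x)$ is
\[
c(x)=2b\Big(1-\sum_i\min\{x_i,\theta\}\Big)\ge0,
\]
and its variance is at most $\sum_i\min\{x_i,\theta\}^2\le\theta$. Since $m=O(\log d)$, we have $\theta/\delta^2\le\zeta/m^2$ for large $d$. Chebyshev's inequality proves (C1).

For (C2), let $k=\lceil am\rceil$ and let $I$ be the set of columns of $(\xi_{ji})$ that contain exactly $k$ ones. By the standard binomial estimate, each column belongs to $I$ with probability
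\[
\binom mkb^k(1-b)^{m-k}\ge\frac{e^{-m\,\kl(k/m,\,b)}}{m+1}\ge d^{-1+\zeta-o(1)}.
\]
The columns are independent, so $|I|\ge1/\theta$ with probability tending to one.

Condition on such a set $I$. The columns in $I$ are then independent and uniform among the binary vectors with $k$ ones. For each $j$, the average $|I|^{-1}\sum_{i\in I}\xi_{ji}$ has mean $k/m\ge a$ and variance at most $\theta$. By Chebyshev's inequality and a union bound, all $m$ averages are at least $a-\zeta(a-b)$, except with probability $O(m\theta)=o(1)$.

On this event, let $x^\circ$ be the uniform distribution on $I$. Its coordinates are at most $\theta$, so for every $j$,
\[
h_j(x^\circ)=2b-\frac2{|I|}\sum_{i\in I}\xi_{ji}\le-A .\qedhere
\]
\end{proof}

\subsection{Proofs of the minimax lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are those of Corollary~\ref{cor:upper}. Fix $\zeta\in(0,1/3)$, and let $\rho$ be as in that corollary. In each part we construct, for all large dimensions, an $(m,A,\zeta)$-chain with
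\begin{equation}\label{eq:goal}
m\ge\zeta^{-3}\qquad\text{and}\qquad A\,m^{1/r}\ge(1-\zeta)^5\rho .
\end{equation}

\emph{Part 1.} Choose a finite martingale with $\E\,\omega(X_K)\le1$ and variation $v\ge(1-\zeta)v(\omega)$. Fix any $m\ge\zeta^{-3}$ that is large enough for Lemma~\ref{lem:timing}. Apply Lemma~\ref{lem:blocks} with $q=p$, $X=X_K$ and $\alpha=(1-\zeta)(v/m)^{1/r}$. For all large $n$ we obtain a chain with
\[
A\,m^{1/r}=(1-\zeta)^4(nv)^{1/r}\ge(1-\zeta)^5\rho .
\]

\emph{Part 2.} Apply part 1 with $\cX=\R$ and $n=d$. Take $\omega=|\cdot|^s$ if $s<\infty$. If $s=\infty$, take $\omega$ equal to $0$ on $[-1,1]$ and $\infty$ elsewhere. Then rescale the chain by $Rd^{-1/s}$.

\emph{Part 3.} Choose $a>b$ with $(2(a-b))^r\ge(1-\zeta)\lambda_r\,\kl(a,b)$, and apply Lemma~\ref{lem:simplex}. For large $d$ we have $m\ge\zeta^{-3}$ and $m\ge(1-\zeta)^2\log d/\kl(a,b)$. Hence $A\,m^{1/r}\ge(1-\zeta)^{1+3/r}\rho$, which implies \eqref{eq:goal}.

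\emph{Part 4.} Here $r=2$. Fix any $m\ge\zeta^{-3}$ that is large enough for Lemma~\ref{lem:small}. Apply Lemma~\ref{lem:blocks} with $n=d$ and $q^\star=s$, and rescale by $Rd^{-1/s}$. This gives $A\sqrt m=(1-\zeta)^4R/\sqrt{s-1}$.

\emph{Conclusion.} In parts 1, 2 and 4, the length $m$ does not depend on the dimension or on $T$. In part 3, $m=O(\log d)$. So in each of the stated limits we eventually have $T\ge m$. By Lemma~\ref{lem:chain}(a) and \eqref{eq:goal}, every method then has an instance on which its error is at least
\[
(1-\zeta)^7\rho\,\sigma\,T^{-1/r}
\]
with probability at least $1-3\zeta$. The error is nonnegative, so $\epsilon_T^*\ge(1-3\zeta)(1-\zeta)^7\rho\,\sigma\,T^{-1/r}$. Since $\zeta$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noiseless}]
Take $r=\max\{2,s\}$ and $R=\sigma=1$. An exact oracle for a $1$-Lipschitz function satisfies Assumption~\ref{as:sfo}. If $s\ge2$, use case (ii) of Corollary~\ref{cor:upper} with $q=p$, together with Proposition~\ref{prop:values}. If $s\le2$, use case (iv). In both cases a deterministic method has error at most $\rho\,T^{-1/r}$ in every dimension, where $\rho$ is the claimed limit.

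For the lower bound, fix $\zeta\in(0,1/3)$. Parts 2 and 4 of the preceding proof give a chain satisfying \eqref{eq:goal} for every large $m$, provided that $d$ is large enough in terms of $m$. Take $m=T+1$ and apply Lemma~\ref{lem:chain}(b). For all large $T$ this gives
\[
e_T(s)\ge(1-2\zeta)(1-\zeta)^6\rho\,(T+1)^{-1/r},
\]
also for randomized methods. Let $T\to\infty$ and then $\zeta\to0$.
\end{proof}

\end{document}
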